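# Hierarchical Beamforming: A Square Root Law for Worst-Case Flow Throughput

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the flow throughput that scheduling can guarantee when beams form a tree and no beam may be active together with an ancestor. Arrivals are Poisson, the tree has at most $h$ levels, and every root-to-leaf path has load at most $1-\varepsilon$. We give a linear-time rate allocation, which uses the loads but not the flow sizes, under which every beam has stationary slowdown $O(\min\{\sqrt h,1/\varepsilon\}/\varepsilon)$. This holds for any number of beams and all size distributions with finite mean. In the worst case over codebooks and traffic, this order cannot be improved by size-blind schedulers when sizes are exponential, nor by any scheduler when sizes are constant. If all flows have the same size and all beams the same data rate, the worst-case optimal slowdown is $\Theta(\sqrt{\min\{h,\ln(2/\varepsilon)\}}/\varepsilon)$.

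## 1 Introduction

A hierarchical codebook covers a cell with nested beams. Wide beams provide coverage, while narrow beams provide high data rates and can transmit in parallel. A wide beam silences every beam below it, so the scheduler must weigh one queue against a large number of others.

Floquet, Combes and Altman [1] introduced a flow level model of this system and analyzed two allocations. Maximum throughput is not stable on the whole capacity region. Proportional fairness (PF) is stable, and they obtained its flow throughput in closed form. We measure performance by the *slowdown*, the inverse of their normalized flow throughput. If all paths have load $1-\varepsilon$, their formula gives the root a heavy traffic slowdown equal to the number of leaves divided by $\varepsilon$. One would like to know how much of this loss is inherent in the hierarchy.

General results do not settle this question. The bounds for balanced fairness [2] and for the scheduler of Shah, Walton and Zhong [3] grow with the number of capacity constraints, which here is the number of leaves. Recent work treats input-queued switches [4] and heavy traffic optimality in a fixed network [5]. Two elementary schedulers avoid the dependence on the number of leaves. Giving each beam its load plus a fixed margin $\varepsilon/h$ yields slowdown $h/\varepsilon$. Giving priority to ancestors yields $O(1/\varepsilon^2)$ when all sizes and all rates are equal.

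In this article we determine, up to absolute constants, the smallest slowdown that can be guaranteed to all beams of all codebooks with at most $h$ levels.

| Flow sizes | Data rates | Schedulers allowed | Worst-case optimal slowdown |
|---|---|---|---|
| exponential | arbitrary | size-blind | $\min\{\sqrt h,1/\varepsilon\}/\varepsilon$ |
| constant | arbitrary | all | $\min\{\sqrt h,1/\varepsilon\}/\varepsilon$ |
| constant | equal | all | $\sqrt{\min\{h,\ln(2/\varepsilon)\}}/\varepsilon$ |

Thus a scheduler that knows the loads can keep the slowdown bounded uniformly over all codebooks. However, the single-server order $1/\varepsilon$ cannot be reached uniformly, even for identical flows and with knowledge of future arrivals. In a natural binary example with $|V|$ beams, the best mean slowdown in heavy traffic has order $\sqrt{\ln|V|}/\varepsilon$, against $|V|/(\varepsilon\ln|V|)$ for PF.

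Our allocation passes spare capacity down the tree. Each beam borrows a small part of it and returns the same amount on average, so that only the variances accumulate. To handle beams that evolve on unrelated time scales, we use the observation of Crandall and Tartar [6] that a monotone map which preserves means is an $L^1$ contraction. The lower bound is a martingale square function argument in the spirit of Burkholder [7]. A similar accumulation over scales produces the square roots of logarithms in optimal matching [8] and online bin packing [9]. For identical flows we steer the system by a simulated network, an idea also used in [3].

Section 2 presents the model. Section 3 gives the allocation and Section 4 the lower bound. Section 5 treats identical flows, Section 6 derives the table, and Section 7 concludes.

## 2 The model

### 2.1 Codebook and traffic

The beams are the vertices $V$ of a finite rooted tree with at most $h$ levels, the root being at level 1. Let $\bar{\mathcal A}(v)$ consist of $v$ and its ancestors. At time $t$, beam $v$ is active a proportion $\gamma_v(t)\ge0$ of the time, which it may divide freely among its flows. By [1, Proposition 1], time sharing achieves exactly the vectors satisfying
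$$\sum_{u\in\bar{\mathcal A}(v)}\gamma_u(t)\le1,\qquad v\in V. \tag{1}$$

Flows arrive at beam $v$ as a Poisson process of rate $\lambda_v>0$ and have i.i.d. positive sizes of mean 1. Arrival processes and sizes are all independent. The beam has data rate $r_v$, and the *requirement* of a flow is its size divided by $r_v$. The loads $\rho_v=\lambda_v/r_v$ satisfy, for some $\varepsilon\in(0,1)$,
$$\sum_{u\in\bar{\mathcal A}(v)}\rho_u\le1-\varepsilon,\qquad v\in V. \tag{2}$$

### 2.2 Schedulers and performance

We evaluate schedulers in a stationary regime, meaning that service is jointly stationary with the arrivals. A scheduler may know the loads and may randomize. It is *causal* if it does not use future arrivals. It is *size-blind* if it observes only past arrivals and departures.

Let $N_v(t)$ be the number of flows in beam $v$, and $W_v(t)$ their total remaining requirement. The flow throughput of [1] is $\psi_v=\lambda_v/\mathbb E N_v$, and the slowdown is
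$$D_v=\frac{r_v}{\psi_v}=\frac{\mathbb E N_v}{\rho_v}.$$
By Little's law, this is the mean sojourn time divided by the mean requirement.

### 2.3 Notations used

A process written without a time argument is evaluated at time 0. We write $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$. The letter $C$ denotes an absolute constant that may change from line to line. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are also absolute.

## 3 An algorithm for rate allocation

### 3.1 Passing slack down the tree

Define
$$\theta=\tfrac1{10}\max\{h^{-1/2},\varepsilon\},\qquad f(y)=\frac{\theta}{\varepsilon}\min\{y,\varepsilon\}^2 .$$

> **Algorithm 1.** Give the root the slack $S_{\rm root}=\varepsilon$. Visit the beams from the top down, and at beam $v$:
>
> 1. Set $s_v=f(S_v)$.
> 2. Set $\gamma_v=(\rho_v+s_v)\dfrac{N_v}{N_v+2}$, shared equally among the flows of $v$.
> 3. Give every child of $v$ the slack $S_v+\rho_v-\gamma_v$.

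The algorithm is size-blind and runs in time $O(|V|)$. Since $f(y)\le\theta y\le y/10$, the slack handed to the children is at least $S_v-s_v>0$. Telescoping along a path gives
$$\sum_{u\in\bar{\mathcal A}(v)}\gamma_u\le\sum_{u\in\bar{\mathcal A}(v)}\rho_u+\varepsilon, \tag{3}$$
so (1) holds.

**Theorem 1.** *Assume (2), with arbitrary rates and arbitrary size distributions of mean 1. Let $D=\min\{\sqrt h,1/\varepsilon\}/\varepsilon$. Algorithm 1 has a stationary regime in which the sojourn time $T_v(x)$ of a flow of beam $v$ with requirement $x$ satisfies*
$$\mathbb P(T_v(x)>t)\le C\,(Dx/t)^{3/2},\qquad t>0.$$
*In particular, $\mathbb E T_v(x)\le CDx$ and $D_v\le CD$ for every beam.*

### 3.2 Proof of Theorem 1

**One beam in a random environment.** Fix a beam with load $\rho$, and let $a\in\{2,3\}$. An *environment* is a bounded positive process $s(t)$ obtained from the arrivals of the other beams by a map that commutes with time shifts. It is independent of the arrivals of the chosen beam, and the two are jointly stationary and ergodic.

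Consider the queue in which each of the $N(t)$ flows present is served at rate $(\rho+s(t))/(N(t)+a)$. The unused part of the capacity $\rho+s(t)$ is
$$g[s](t)=\frac{a(\rho+s(t))}{N(t)+a}.$$
Each flow is therefore served at rate $g[s]/a$. We use the same arrivals for all environments.

**Lemma 1.** *These queues have stationary versions, determined by their past inputs, such that:*

*(i) $\mathbb E g[s]=\mathbb E s$;*

*(ii) if $s\le s'$ at all times, then $g[s]\le g[s']$;*

*(iii) for a constant $c>0$, the process $g[c]$ is independent of the other beams' arrivals, $\mathbb E g[c]^2\le2c^2$ and $\mathbb E g[c]^{-9}\le Cc^{-9}$.*

*Proof.* The rate of a flow decreases with $N$ and $a$, and increases with $s$. Consider two queues with the same arrivals, the first having the larger $s$ and the smaller $a$. While every flow has no more remaining requirement in the first queue than in the second, the first has no more flows and serves each at least as fast. By induction over arrivals and departures, this ordering is preserved.

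We use the construction of Loynes [10]. Start the queue empty at time $-k$, and let $g^k$ be its unused capacity. By the comparison, $g^k(t)$ decreases with $k$ to a stationary limit $g(t)$. The work served on $[-k,0]$ is at most the work that arrived. Taking expectations gives
$$\frac1k\int_0^k\mathbb E g^u(0)\,du\ge\mathbb E s,$$
and hence $\mathbb E g\ge\mathbb E s>0$.

A flow that arrived at time $-t$ and is present at time 0 in one of these queues has requirement greater than $\int_{-t}^0g/a$. This integral grows linearly by the ergodic theorem. As requirements have finite mean, only finitely many flows qualify. The limit is therefore a finite queue obeying the same dynamics, and every flow leaves it. By Campbell's formula its mean total service rate is $\rho$, which is (i). The comparison gives (ii).

For $s=c$, put $q=\rho/(\rho+c)$. A processor sharing queue with state-dependent total rate has the same stationary occupancy for all requirement distributions with a given finite mean [11, Theorem 1]. The birth and death equations then give
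$$\mathbb P(N=n)=\binom{n+a}{a}q^n(1-q)^{a+1}.$$
Summing the binomial series,
$$\mathbb E\frac1{(N+a)(N+a-1)}=\frac{(1-q)^2}{a(a-1)},\qquad
\mathbb E\prod_{i=1}^9(N+a+i)=\frac{(a+9)!}{a!\,(1-q)^9}.$$
Since $(\rho+c)(1-q)=c$, (iii) follows. ∎

By (ii), $g[\min\{s,c\}]$ is at most both $g[s]$ and $g[c]$. With (i), this gives the Crandall–Tartar inequality
$$\mathbb E\min\{g[s],g[c]\}\ge\mathbb E\min\{s,c\}. \tag{4}$$
Equivalently, $\mathbb E(g[c]-g[s])^+\le\mathbb E(c-s)^+$.

**Propagation of the slack.** The slack $S_v$ depends only on the arrivals of the ancestors of $v$. Applying Lemma 1 from the top down, with $a=2$, constructs the stationary regime. Fix a beam and write $S=S_v$, $s=f(S)$ and $g=g[s]$. Its children receive $S'=S-s+g$.

**Lemma 2.** *If $\mathbb E S^{-4}<\infty$, then*
$$\mathbb E (S')^{-4}\le\bigl(1+\min\{100\,\theta^2,\ 20\rho\theta/\varepsilon\}\bigr)\,\mathbb E S^{-4}.$$

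*Proof.* Fix $y>0$ and take $c=f(y)$ in (4). On $\{S\ge y\}$ we have $\min\{s,c\}=c$. By independence, this event contributes at most $c\,\mathbb P(S\ge y)$ to the left side of (4). On $\{S<y\}$ we have $\min\{s,c\}=s$. Hence
$$\mathbb E\bigl[\min\{g,g[f(y)]\}-s\,;\,S<y\bigr]\ge0. \tag{5}$$

For the first bound, define the truncated variable
$$\tilde g=\int_S^\infty\min\{g,g[f(y)]\}\,\frac{5S^5}{y^6}\,dy\le g.$$
The weight is a probability density. By Jensen's inequality and Lemma 1(iii),
$$\mathbb E[\tilde g^2\mid S]\le\int_S^\infty2\theta^2y^2\,\frac{5S^5}{y^6}\,dy=\tfrac{10}3\theta^2S^2.$$
In particular $S^{-5}\tilde g$ is integrable, as is $S^{-5}s$. Integrating (5) against $5y^{-6}dy$ gives
$$\mathbb E[S^{-5}(\tilde g-s)]\ge0.$$
For $z\ge-S/10$, Taylor's formula gives
$$(S+z)^{-4}\le S^{-4}-4S^{-5}z+20S^{-6}z^2.$$
Take $z=\tilde g-s$, so that $S'\ge S+z$ and $z^2\le\tilde g^2+\theta^2S^2$. Taking expectations yields the factor $1+\frac{260}{3}\theta^2\le1+100\theta^2$.

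For the second bound, note that $S'\in[S-s,S+\rho]$. Let $-w(y)$ be the slope of the chord of $z\mapsto z^{-4}$ over $[y-f(y),y+\rho]$. Both endpoints increase with $y$, so by convexity $w$ decreases continuously to zero. Integrating (5) against $-dw(y)$ gives
$$\mathbb E[w(S)g]\ge\mathbb E[w(S)s].$$
Both sides are finite, since $w(S)(\rho+s)\le(S-s)^{-4}$.

At the point $S$, the chord over $[S-s,S+\rho]$ exceeds the function by at most $10s\rho(S-s)^{-6}\le20s\rho S^{-6}$. Bounding $(S')^{-4}$ by the chord,
$$(S')^{-4}\le S^{-4}+20s\rho S^{-6}-w(S)(g-s).$$
Take expectations and use $s\le\theta S^2/\varepsilon$. ∎

If $\theta=1/(10\sqrt h)$, the product of the factors in Lemma 2 along a path is at most $(1+1/h)^h$. If $\theta=\varepsilon/10$, it is at most $\prod_u(1+2\rho_u)$. In both cases $\mathbb E S_v^{-4}\le e^2\varepsilon^{-4}$. Therefore
$$\mathbb E s_v^{-2}\le\frac{1+e^2}{(\theta\varepsilon)^2}\le b^{-2},\qquad\text{where } b=\frac{\theta\varepsilon}3=\frac1{30D}. \tag{6}$$

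**Sojourn times.** Add a tagged flow with requirement $x$ to beam $v$ at time 0. Since arrivals are Poisson, this describes a typical such flow. It does not affect $s=s_v$.

From now on, $g[\cdot]$ refers to the queue with $a=3$ and no tagged flow. The tagged flow slows the others no more than raising $a$ from 2 to 3 would. By the comparison in Lemma 1, it is therefore served at rate at least $g[s]/3$.

For $z,c>0$, Lemma 1(iii), (4) and (6) give
$$\mathbb P(g[s]<z)\le\mathbb P(g[c]<2z)+\frac{\mathbb E(c-s)^+}{z}
\le C\Bigl(\frac zc\Bigr)^9+\frac{c^3}{b^2z},$$
where we used $(c-s)^+\le c^3/s^2$. With $c=b(z/b)^{5/6}$, the right side is at most $C(z/b)^{3/2}$.

If $T_v(x)>t$, then $\int_0^tg[s]<3x$, so $g[s]<6x/t$ on at least half of $[0,t]$. By Markov's inequality and stationarity,
$$\mathbb P(T_v(x)>t)\le2\,\mathbb P(g[s]<6x/t)\le C(Dx/t)^{3/2}.$$
Integrating this tail bound and applying Little's law completes the proof. ∎

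## 4 Limits on flow level performance

### 4.1 Layered systems

Call a system *layered* if it has the following properties.

1. All leaves are at level $h\ge2$, and every other beam has at least two children.
2. All beams at level $j$ have load $\rho_j$ and rate $r_j$, with $\sum_j\rho_j=1-\varepsilon$.
3. The numbers $\beta_j=\rho_j/r_j$ satisfy $\beta_{j+1}\le\beta_j/2$.

For instance, property 3 holds if the load halves from one level to the next at a fixed rate, or if the rate doubles at a fixed load.

Let $v_1,\dots,v_h$ be a random descent from the root that moves to a uniformly chosen child at each step. Let $\bar D_j$ be the expectation of $D_{v_j}$, and put $\bar D=h^{-1}\sum_j\bar D_j\le\max_vD_v$.

**Theorem 2.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Consider a layered system with $\varepsilon\le c_0\sqrt h\min_j\rho_j$. Suppose that sizes are exponential and the scheduler is size-blind, or that sizes are constant and the scheduler is arbitrary, possibly non-causal. Then, in any stationary regime,*
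$$\bar D\ge c_0\sqrt h/\varepsilon .$$

Sibling beams receive independent traffic. To keep their queues short, the scheduler must leave different amounts of capacity idle below them. The proof shows that these differences add in squares, while the idle capacity is nonnegative and has mean only $\varepsilon$.

### 4.2 Proof of Theorem 2

Assume $\bar D<\infty$. In both cases of the theorem,
$$\mathbb E W_v\le\mathbb E N_v/r_v=\beta_jD_v\qquad\text{for $v$ at level $j$}. \tag{7}$$
For exponential sizes this follows from memorylessness. As the workloads are stationary and integrable, $\mathbb E\gamma_v=\rho_v$.

Put $B=6144\max\{\bar D,1/\min_j\rho_j\}$. Let $L_j$ be the integer power of two in $[B^2\beta_j,2B^2\beta_j)$. Then $L_{j+1}$ divides $L_j$.

**A martingale.** Independently of the system, draw the descent and a uniform time $U\in[0,L_1)$. Generate $v_j$ in two steps: choose a uniform pair of children of $v_{j-1}$, then choose one member by a fair coin. Let $J_j$ be the interval of the form $[kL_j,(k+1)L_j)$ that contains $U$. The idle capacity
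$$I=1-\sum_{j=1}^h\gamma_{v_j}(U)$$
is nonnegative and has mean $\varepsilon$.

First reveal the whole trajectory of the system. Then, for $j=2,\dots,h$, reveal $J_j$, the pair at level $j$, and finally $v_j$. Let $Z_j^-$ and $Z_j$ be the conditional expectations of $I$ just before and just after $v_j$ is revealed. The sequence $Z_2^-,Z_2,Z_3^-,\dots,Z_h$ is a nonnegative martingale, and $Z_j=Z_j^-\pm\Delta_j$ with a conditionally fair sign.

Let $p_v(u)$ be the probability that a descent started at $v$ visits $u$. If the pair at level $j$ is $\{v,v'\}$, the service of the common ancestors cancels, and
$$2L_j\Delta_j=\Bigl|\sum_u\bigl(p_v(u)-p_{v'}(u)\bigr)\int_{J_j}\gamma_u(t)\,dt\Bigr|.$$

**Size of the increments.** Let $A_u$ be the requirement arriving at $u$ during $J_j$. Service equals arrivals minus the change in workload, so
$$2L_j\Delta_j\ge|X_j|-R_j,\qquad X_j=\sum_u\bigl(p_v(u)-p_{v'}(u)\bigr)A_u. \tag{8}$$
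Here $R_j$ is the sum of $\sum_u(p_v(u)+p_{v'}(u))W_u(t)$ over the two endpoints $t$ of $J_j$. By (7) and property 3,
$$\mathbb E R_j\le4\beta_j\sum_{i\ge j}2^{j-i}\bar D_i .$$
Markov's inequality gives
$$\sum_{j=2}^h\mathbb P(R_j>B\beta_j/2)\le\frac{16h\bar D}{B}\le\frac h{384}. \tag{9}$$

Now condition only on the pair and on $J_j$, and let $Y=A_v-A_{v'}$. Each of the two beams expects at least $B^2\rho_j^2\ge1$ arrivals in $J_j$. The fourth moment of a size is at most six times the square of its second moment. The moment formulas for compound Poisson variables therefore give
$$\mathbb E Y^2\ge2\beta_jL_j\ge2B^2\beta_j^2,\qquad\mathbb E Y^4\le6(\mathbb E Y^2)^2.$$
By the Paley–Zygmund inequality, $\mathbb P(|Y|\ge B\beta_j)\ge1/24$. Since $Y$ is symmetric and independent of $X_j-Y$,
$$\mathbb P(|X_j|\ge B\beta_j)\ge1/48. \tag{10}$$

Put $y=96\varepsilon$, so that $\mathbb P(Z_j^->y)\le1/96$. Let $E_j$ be the event that $\Delta_j\ge1/(8B)$ and $Z_j^-\le y$. From (8), (9) and (10),
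$$\sum_{j=2}^h\mathbb P(E_j)\ge\frac{h-1}{96}-\frac h{384}\ge\frac h{384}.$$

**Summing over levels.** The function $z\mapsto e^{-z/y}$ is convex and lies in $[0,1]$ for $z\ge0$. Its expectation never decreases along the martingale. From $Z_j^-$ to $Z_j$, it increases by
$$\mathbb E\bigl[e^{-Z_j^-/y}(\cosh(\Delta_j/y)-1)\bigr]\ge\frac{\mathbb P(E_j)}{2e\,(8By)^2}.$$
The increases sum to at most 1, so $h\le CB^2\varepsilon^2$. For a small enough absolute constant $c_0$, this reads
$$\max\{\bar D,1/\min_j\rho_j\}\ge2c_0\sqrt h/\varepsilon.$$
By assumption, the second entry of the maximum is at most $c_0\sqrt h/\varepsilon$. The bound therefore holds for $\bar D$. ∎

## 5 Flow level performance for identical flows

### 5.1 A bound for trees of any height

We now suppose that all flows have size 1 and all beams have the same rate. We take this rate to be 1, so that slowdown equals mean delay.

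**Theorem 3.** *For identical flows and equal rates, every tree with loads satisfying (2) admits a causal scheduler with a stationary regime in which*
$$D_v\le C\sqrt{\ln(2/\varepsilon)}\,/\varepsilon,\qquad v\in V.$$

### 5.2 Proof of Theorem 3

**Reduction to one server.** Give each flow of beam $v$ an independent *position*, uniform on the interval of length $\rho_v$ that ends at $\sum_{u\in\bar{\mathcal A}(v)}\rho_u$. Along any path from the root, the pairs (position, arrival time) form a Poisson process of unit intensity. The positions fill an initial segment of $(0,1-\varepsilon]$.

Call a single-server rule for such a process *top-down* if it is causal and the service of a flow is unaffected by flows with larger positions. Apply one top-down rule to every path. Two paths prescribe the same service to each flow they share, and each path uses total rate at most 1. This defines a scheduler satisfying (1). It suffices to find a top-down rule with the required mean delay at every position in $(0,1-\varepsilon]$.

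The following lemma, proved in Appendix A, serves most positions and leaves a channel for the others.

**Lemma 3.** *There is an absolute constant $\eta_0\in(0,1)$ such that the following holds for $0<\eta\le\eta_0$ and $\ell=\eta^{1/10}$. A unit-rate server receives the flows with positions in $(0,1-\ell-2\eta]$. It also receives a fluid at constant rate $\ell$, which has lowest priority and is served in order of arrival. There is a stationary top-down rule under which the fluid, and the flows at every position, have mean delay at most $C\sqrt{\ln(1/\eta)}/\eta$.*

For a server of rate $\mu$, rescaling multiplies the range of positions and the fluid rate by $\mu$, and divides the delays by $\mu$.

**Stacking the channels.** Set $\mu_1=1$. As long as $\mu_k>\varepsilon/2$, define
$$\varepsilon_k=\frac{\eta_0\varepsilon}{8k^2},\qquad\eta_k=\frac{\varepsilon_k}{\mu_k}\le\eta_0,\qquad\mu_{k+1}=\mu_k\eta_k^{1/10}.$$
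Block $k$ consists of the next interval of positions of length $\mu_k-\mu_{k+1}-2\varepsilon_k$. Schedule it by Lemma 3, with parameter $\eta_k$, on a simulated server of rate $\mu_k$.

Server 1 is the real server. Whatever server $k+1$ does at time $t$, including idling, is carried by the fluid that enters server $k$ at time $t$. It is executed when that fluid is served. The resulting rule is top-down.

Let $x_k=1+\ln(2\mu_k/\varepsilon)$, which exceeds 1 while the construction continues. Since $\ln(1/\eta_k)=x_k-1+\ln(4k^2/\eta_0)$, we have
$$x_k\le\ln(1/\eta_k)\le Ckx_k,\qquad x_{k+1}\le0.9\,x_k.$$
The construction therefore stops after some number $K$ of blocks. Their total length is
$$1-\mu_{K+1}-2\sum_{k\le K}\varepsilon_k\ge1-\varepsilon,$$
so all positions are covered.

A flow of block $k$ incurs its delay on server $k$, followed by one fluid delay on each of the servers $k-1,\dots,1$. The fluid delay process of server $i$ is stationary and depends only on block $i$. It is evaluated at a time determined by later blocks, hence at an independent time. The mean delays therefore add, and their sum is at most
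$$C\sum_{k\le K}\frac{\sqrt{\ln(1/\eta_k)}}{\varepsilon_k}
\le\frac{C\sqrt{x_1}}{\varepsilon}\sum_{k\ge1}k^{5/2}\,0.9^{k/2}
\le\frac{C\sqrt{\ln(2/\varepsilon)}}{\varepsilon}.$$
This proves the theorem. ∎

## 6 The optimal slowdown

### 6.1 Worst case over codebooks

Define the *worst-case optimal slowdown* as $\sup\inf\max_vD_v$. The supremum is over trees with at most $h$ levels, rates, and loads satisfying (2). The infimum is over the allowed schedulers in a stationary regime.

**Corollary 1.** *Let $h\ge1$ and $\varepsilon\in(0,1)$.*

*(i) For exponential sizes and size-blind schedulers, and also for constant sizes and arbitrary schedulers, the worst-case optimal slowdown is*
$$\Theta\bigl(\min\{\sqrt h,1/\varepsilon\}/\varepsilon\bigr).$$

*(ii) For constant sizes, equal rates and arbitrary schedulers, it is*
$$\Theta\bigl(\sqrt{\min\{h,\ln(2/\varepsilon)\}}/\varepsilon\bigr).$$

*All the upper bounds are attained by causal schedulers.*

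*Proof.* The upper bounds are Theorems 1 and 3. For the lower bounds, use a complete binary tree with $k$ levels.

For (i), take $k=\min\{h,\lfloor c_0^2/(4\varepsilon^2)\rfloor\}$, $\rho_j=(1-\varepsilon)/k$ and $r_j=2^j$.

For (ii), take $k=\min\{h,\lfloor\log_2(c_0/(2\varepsilon))\rfloor\}$, $r_j=1$ and
$$\rho_j=\frac{(1-\varepsilon)2^{-j}}{1-2^{-k}}. \tag{11}$$

If $k\ge2$, then $\varepsilon\le1/2$ and the hypotheses of Theorem 2 hold with $k$ levels. Its bound $c_0\sqrt k/\varepsilon$ has the required order.

If $k<2$, the claimed order is $1/\varepsilon$. Take a single beam with load $1-\varepsilon$. Its workload is at least that of a work-conserving server, so (7) and the Pollaczek–Khinchine formula give slowdown at least $1/(2\varepsilon)$. ∎

In both examples the rates do not decrease with depth, as is natural for a hierarchical codebook.

### 6.2 Example: loads proportional to beam width

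Consider the complete binary tree with $h\ge2$ levels and $|V|=2^h-1$ beams. Take unit rates, exponential sizes, and the loads (11) with $k=h$. Each level receives the same total traffic, so $\bar D$ is the mean delay of a typical flow in the cell.

**Corollary 2.** *In this system, if $\varepsilon\le c_02^{-h-1}$, the optimal mean delay over size-blind schedulers is $\Theta(\sqrt h/\varepsilon)$, and Algorithm 1 attains this order. Under PF, $\varepsilon\bar D\to|V|/h$ as $\varepsilon\to0$.*

*Proof.* The first claim follows from Theorems 1 and 2. For PF, [1, Theorem 2] gives
$$D_v=\sum_{u:\,v\in\bar{\mathcal A}(u)}\frac{1-d(u)}{1-\sum_{u'\in\bar{\mathcal A}(u)}\rho_{u'}},$$
where $d(u)$ is the number of children of $u$. Only the terms of the leaves diverge as $\varepsilon\to0$. Hence $\varepsilon D_v\to2^{h-j}$ at level $j$, and averaging over the levels gives $(2^h-1)/h$. ∎

## 7 Conclusion

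We have determined, up to constants, the worst-case cost of the hierarchy for elastic traffic in the three settings of Corollary 1. The linear dependence on the number of leaves under PF can be removed by one pass down the tree. What remains is a factor $\sqrt h$ over a single server. This factor stops growing at $1/\varepsilon$ for arbitrary rates, and at $\sqrt{\ln(2/\varepsilon)}$ for identical flows and equal rates. Our schedulers require the loads, and we have not optimized the constants, so the results do not say which allocation is best for a given small codebook.

## Appendix A. Proof of Lemma 3

Throughout, $\eta_0$ is a sufficiently small absolute constant. Put
$$n=\lceil\log_2(1/\ell)\rceil,\qquad D=\sqrt n/\eta,\qquad L=\eta^{-3/2}.$$
As $n\le C\ln(1/\eta)$, it suffices to bound all mean delays by $CD$.

**The rule.** Divide the positions into $n$ consecutive groups of lengths
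$$\delta_j=\frac{(1-\ell-2\eta)2^{-j}}{1-2^{-n}} .$$
Then $\delta_{j+1}=\delta_j/2$ and $\ell/4\le\delta_n\le\ell$.

Simulate Algorithm 1, with $\eta$ in place of $\varepsilon$, on a line of $n$ beams in which beam $j$ receives group $j$. Below, $W_j$, $s_j$ and $g_j$ refer to this simulation. By (3), its total service rate is at most $1-\ell-\eta$. Theorem 1 and Lemma 1 give
$$\mathbb E W_j\le C\delta_jD,\qquad s_j\le\eta,\qquad\mathbb E g_j\le\eta.$$
Let $M_j$ be the arrival count of group $j$ minus its mean, with $M_j(0)=0$. For $\sigma\le t$,
$$W_j(t)-W_j(\sigma)=M_j(t)-M_j(\sigma)+\int_\sigma^t(g_j-s_j). \tag{12}$$

Flows of group 1 are released on arrival. A flow of group $j+1$ that arrives at time $t$ is held for the duration
$$\min\{W_j(t)/\delta_{j+1},\,L\}$$
and then released. Released flows are served with preemptive priority to the smallest position. Since $W_j$ depends only on groups $1,\dots,j$, the rule is top-down. The mean holding time is at most $CD$.

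The purpose of holding is to make group $j+1$ store approximately the simulated workload of group $j$. This smooths the traffic seen by the fluid.

**Delay after release.** Tag a flow that arrives at time 0 with position $u$ in group $k$. In this paragraph only, let $M_k$ be the centered count of the flows of group $k$ with positions below $u$. Put $\kappa=\eta^{3/4}$ and
$$\Xi=\sum_{j\le k}\sup_{t\in\mathbb R}\bigl(|M_j(t)|-\kappa|t|\bigr).$$
For a centered Poisson process $M$ of rate $\delta$, Kingman's bound [12] gives $\mathbb E\sup_{t\ge0}(\pm M(t)-\kappa t)\le\delta/(2\kappa)$. Hence $\mathbb E\Xi\le2/\kappa$.

Consider the busy period of the released flows with positions at most $u$ during which the tagged flow is served. Let $J$ run from its start to the departure of the tagged flow, and let $\tau$ be the length of $J$. It is finite because the releases are stationary and ergodic with load below 1. At least $\tau$ flows with positions at most $u$ are released in $J$.

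The interval $J$ meets $[0,L]$, so these flows all arrived in $[-L-\tau,L+\tau]$. On that interval, every increment of every $M_j$ with $j\le k$ is bounded in absolute value by
$$H=2\Xi+2\kappa(L+\tau).$$

Suppose that two of these flows belong to group $j+1$ and arrived at times $t_1<t_2$. Then $t_2-t_1\le L+\tau$, and their release times differ by at most $\tau$. By (12),
$$t_2-t_1\le\tau+\frac{(W_j(t_1)-W_j(t_2))^+}{\delta_{j+1}}
\le\tau+\frac{H+\eta(L+\tau)}{\delta_{j+1}}\le\tau+\frac{2H}{\delta_{j+1}}.$$
Thus each group $i\le k$ contributes at most $\delta_i\tau+3H+1$ untagged flows. This also holds for group 1, which is not held. Summing,
$$\tau\le(1-\ell)\tau+6n\Xi+6n\kappa(L+\tau)+n+1.$$
For small $\eta_0$ we have $6n\kappa\le\ell/2$. Therefore
$$\mathbb E\tau\le Cn\eta^{-3/4}/\ell=Cn\eta^{-17/20}\le CD.$$

**The number of held flows.** Let $Q_j(t)$ be the number of flows of group $j$ held at time $t$, so that $Q_1=0$. Let $o_j(t)$ be the oscillation (supremum minus infimum) of $M_j$ on $[t-L,t]$.

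A flow of group $j+1$ that arrived at time $\sigma\le t$ is held at time $t$ exactly when $t-\sigma<L$ and $\delta_{j+1}(t-\sigma)<W_j(\sigma)$. For $\sigma\in[t-L,t]$, (12) gives
$$W_j(t)-o_j(t)-\int_{t-L}^tg_j\le W_j(\sigma)\le W_j(t)+o_j(t)+\eta L.$$
For $0\le y\le L$, the number of arrivals of group $j+1$ in $(t-y,t]$ is within $o_{j+1}(t)$ of $\delta_{j+1}y$. Hence, at time $t$,
$$\min\{W_j,\delta_{j+1}L\}-o_j-o_{j+1}-\int_{t-L}^tg_j\le Q_{j+1}\le W_j+o_j+o_{j+1}+\eta L. \tag{13}$$

Define $Y=\sum_jW_j-\sum_jQ_j$ and $\Omega=2\sum_jo_j$. By (13),
$$-Y(t)\le\Omega(t)+n\eta L, \tag{14}$$
and
$$\mathbb E Y\le\mathbb E W_n+\sum_{j<n}\mathbb E(W_j-\delta_jL/2)^++\mathbb E\Omega+n\eta L.$$
Since $\delta_jL\ge1$, the inequalities of Doob and Minkowski give
$$\Bigl\|\sup_{-L\le t\le0}\Omega(t)\Bigr\|_4\le C\sum_j\sqrt{\delta_jL}\le C\sqrt L. \tag{15}$$

The workload $W_j$ is at most the number of arrivals in $(-L/2,0]$ plus the number of older simulated flows still present. By the tail bound of Theorem 1, the latter has mean at most
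$$C\delta_j\int_{L/2}^\infty(D/t)^{3/2}dt\le C\delta_jD^{3/2}L^{-1/2}.$$
Thus $\mathbb E(W_j-\delta_jL/2)^+\le\sqrt{\delta_jL}+C\delta_jD^{3/2}L^{-1/2}$. Substituting the values of $D$ and $L$,
$$\mathbb E Y\le C\ell D+Cn\eta^{-3/4}. \tag{16}$$

**Delay of the fluid.** The work released in $(\sigma,0]$ equals the simulated service in that interval plus $Y(0)-Y(\sigma)$. It is therefore at most
$$(1-\ell-\eta)|\sigma|+Y(0)-Y(\sigma).$$
Let $F$ be the total backlog of released work and fluid at time 0. The workload formula for a unit-rate queue, together with (14), gives
$$F\le Y(0)+n\eta L+\sup_{\sigma\le0}\bigl(\Omega(\sigma)-\eta|\sigma|\bigr).$$

Divide the past into intervals of length $L$. Use (15), stationarity, and the bound $\mathbb E(X-y)^+\le\mathbb E X^4/y^3$. For every $x>0$, the supremum has mean at most
$$x+\sum_{i\ge0}\frac{CL^2}{(x+i\eta L)^3}\le x+\frac{CL^2}{x^3}+\frac{CL}{\eta x^2}.$$
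With $x=\eta^{-5/6}$, this is at most $C\eta^{-5/6}$. By (16) and Little's law, the mean delay of the fluid is at most
$$\mathbb E F/\ell\le CD+Cn\eta^{-14/15}\le CD.$$
This proves the lemma. ∎
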